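\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\eps}{\epsilon}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}

\title{The Complexity of Learning Hard-Constrained Models\\ from One Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computational complexity of estimating the parameters of a Markov Random Field from a single sample. For soft-constrained models on sparse graphs, pseudo-likelihood solves this problem even where sampling is NP-hard. For hard-constrained models, earlier work found two regimes: either pseudo-likelihood works, or some instances carry too little information for any estimator.

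We show that there is a third regime, in which the sample determines the parameter but no efficient algorithm can find it. For $k$-SAT with degree $d\ge(2+o(1))2^k/(ek)$, no polynomial-time estimator beats the constant guess $0$ unless $\NP=\RP$, even on formulas where maximum likelihood has error $O(1/\sqrt n)$. For small parameters, this degree is within a factor $2+o(1)$ of the range of known linear-time estimators. Unless $\NP\subseteq\Ppoly$, the gap persists for a uniformly random parameter. For proper $q$-colorings, we prove NP-hardness when $d\ge q+\lceil\sqrt q\rceil-1$.

We then classify all finite constraint languages over all finite domains, in the presence of lists and known external fields. Either one polynomial-time estimator, combining likelihood and pseudo-likelihood, is consistent whenever any estimator is, or estimation is \#BIS-hard even on instances that admit error $n^{-1/2+\eps}$.
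\end{abstract}

\section{Introduction}

A Markov Random Field (MRF) describes many dependent variables through local interactions. Often only one configuration of the system is observed, and the parameters must be read off that configuration. Chatterjee \cite{Cha07} showed that this can be done for the Ising model. On bounded-degree graphs, Besag's pseudo-likelihood estimator has error $O(1/\sqrt n)$, regardless of whether the partition function can be approximated. In \textbf{soft}-constrained models, then, the hardness of counting is no obstacle to learning.

In \textbf{hard}-constrained models some assignments are forbidden. Bhattacharya and Ramanan \cite{BR21} and Galanis, Kalavasis and Kandiros \cite{GKK24} showed that learning can then be impossible, and gave conditions under which pseudo-likelihood still works. Their negative results, and the later ones of Galanis, Goldberg and Zhang \cite{GGZ}, are information-theoretic: they exhibit instances whose distribution barely depends on the parameter. This leaves a basic question. \emph{When one sample does determine the parameter, can the parameter be found efficiently?} We show that the answer is no for $k$-SAT and for colorings, and we give a dichotomy for general constraints.

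Throughout, $B>0$ is a fixed rational and the unknown parameter $\beta$ lies in $[-B,B]$. An estimator sees an instance $I$ with $n$ variables and a sample $\sigma\sim\Pr_{I,\beta}$, and outputs $\hat\beta\in[-B,B]$. Its \emph{error} on $I$ is $\sup_\beta\E|\hat\beta-\beta|$. We write $\opt(I)$ for the infimum of this error over all estimators, with no limit on computation. The maximum likelihood estimator (MLE) always has error at most $12\,\opt(I)$ (Lemma~\ref{lem:risk}). An estimator is \emph{efficient} if it runs in randomized polynomial time. A guarantee holds \emph{on a class} if it holds for every sufficiently large instance of the class.

\subsection{Results for $k$-SAT}

Let $\Phi=\Phi_{n,k,d}$ be a CNF formula with $n$ variables, $k$ distinct variables per clause, and at most $d$ clauses per variable. The hard-SAT model of \cite{GKK24} gives each satisfying assignment $\sigma$ probability proportional to $e^{\beta C(\sigma)}$, where $C(\sigma)$ counts the true variables. Let $u(k)$ be the least $d$ for which some such formula is uniquely satisfiable. By \cite{MP10,GST16}, $u(k)=(2+o(1))2^k/(ek)$.

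\begin{theorem}[Hardness of Estimation for Hard-SAT]\label{thm:sat}
Let $k\ge3$, $d>u(k)$ and $\eps>0$. There is a constant $C$ such that the following hold on the class of formulas $\Phi=\Phi_{n,k,d}$ with $\opt(\Phi)\le C/\sqrt n$.
\begin{itemize}
\item Unless $\NP=\RP$, no efficient estimator has error at most $(1-\eps)B$, even when given polynomially many independent samples.
\item Unless $\NP\subseteq\Ppoly$, no efficient single-sample estimator achieves $\E|\hat\beta-\beta|\le(1-\eps)B/2$ when $\beta$ is uniformly random in $[-B,B]$.
\end{itemize}
\end{theorem}

Both bounds are tight, since the estimator $\hat\beta=0$ achieves $B$ and $B/2$. The second item shows that the hardness is not confined to exceptional values of $\beta$. On the algorithmic side, \cite{GGZ} gives a linear-time estimator with error $O(1/\sqrt n)$ for all formulas with $d\le(1+e^{-B})^k/(ek)$. As $B\to0$, the two degree bounds differ by a factor $2+o(1)$.

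\subsection{Results for $q$-colorings and general constraints}

In the coloring model, a proper $q$-coloring $\sigma$ of a graph $G$ has probability proportional to $\exp(\sum_v\beta_{\sigma_v})$. Here $\beta\in[-B,B]^q$ with $\beta_q=0$, and errors are measured in the $L_2$ norm. A linear-time estimator with error $O(1/\sqrt n)$ exists for maximum degree $d\le q-2$ \cite{GKK24}. Hardness sets in at asymptotically the same degree.

\begin{theorem}[Hardness of Estimation for Proper $q$-Colorings]\label{thm:col}
Let $q\ge3$ and $d\ge q+\lceil\sqrt q\rceil-1$. There are constants $c,C>0$ such that, unless $\NP=\RP$, no efficient estimator has error at most $c$ on the class of graphs $G$ with maximum degree at most $d$ and $\opt(G)\le C/\sqrt n$.
\end{theorem}

\paragraph{Definitions.}
A \emph{language} $\Gamma$ is a finite set of functions $f:[q]^r\to\mathbb Q_{\ge0}$, of any arities. An \emph{instance} $I$ has a set of constraints, each applying some $f\in\Gamma$ to a tuple $S$ of distinct variables. It also specifies, for each variable $v$, a \emph{field} $h_v:[q]\to\mathbb Q_{\ge0}$ and a set $A_v\subseteq[q]$ of \emph{marked} values. The model is
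\[
\Pr_{I,\beta}[\sigma]\ \propto\ e^{\beta T(\sigma)}\prod_v h_v(\sigma_v)\prod_{(f,S)}f(\sigma_S),\qquad T(\sigma)=|\{v:\sigma_v\in A_v\}|,
\]
with a scalar parameter $\beta$. Assignments of positive weight are \emph{solutions}, and we assume one exists. Zeros of the fields act as lists, and marks act as known covariates. An instance is \emph{$d$-bounded} if each variable is in at most $d$ constraints and all nonzero field values lie in $[1,d]$.

A \emph{gadget} is an instance with arbitrary nonnegative real fields and two distinct terminals $x,y$. Its \emph{matrix} $M$ has as entry $M(a,b)$ the total weight, at $\beta=0$, of the assignments with $\sigma_x=a$ and $\sigma_y=b$. Two nonzero rows are \emph{skew} if they are neither proportional nor orthogonal. A pair of values $\{a,b\}$ is a \emph{wire} if rows $a$ and $b$ of some gadget matrix are nonzero and orthogonal. Informally, a wire lets the language copy a bit exactly, and skew rows let it make two bits interact.

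\begin{definition}
The language $\Gamma$ is \emph{tame} if, whenever rows $a,a'$ of a gadget matrix are skew,
\begin{itemize}
\item[(T1)] $\{a,a'\}$ is not a wire, and
\item[(T2)] no nonzero row of that matrix is orthogonal to both of them.
\end{itemize}
\end{definition}

Recall that \#BIS is the problem of counting independent sets in bipartite graphs. It is the standard benchmark of intermediate hardness in approximate counting, and no FPRAS for it is known.

\begin{theorem}[Dichotomy for Single-Sample Learning]\label{thm:dich}
Let $\Gamma$ be a language.
\begin{itemize}
\item If $\Gamma$ is tame, then for every $d$ there is an efficient estimator with error $O(\opt(I)^{2/3})$ on every $d$-bounded instance $I$. If $\Gamma$ has no wires, or no gadget matrix has skew rows, then error $O(\opt(I))$ is achieved. The constants depend only on $\Gamma,d,B$.
\item If $\Gamma$ is not tame, there is $d=d(\Gamma)$ such that the following holds for all $\eps>0$. If an efficient estimator has error at most $(1-\eps)B$ on the class of $d$-bounded instances with $\opt(I)\le n^{-1/2+\eps}$, then \#BIS has an FPRAS.
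\end{itemize}
\end{theorem}

Soft-constrained languages, the hard-core model and monotone $k$-SAT have no wires. For them our estimator is a form of pseudo-likelihood, and it is minimax optimal up to a constant on each instance. In contrast, adding the equality constraint to a nontrivial Ising interaction violates (T1). For $H$-colorings the criterion is explicit.

\begin{corollary}[Dichotomy for List $H$-colorings]\label{cor:H}
The language consisting of the adjacency matrix of a graph $H$, possibly with loops, is tame if and only if the neighborhoods of $H$ are totally ordered by inclusion, or any two of them are equal or disjoint.
\end{corollary}

The hardness in Theorem~\ref{thm:dich} uses lists, fields and marks, whereas Theorems~\ref{thm:sat} and~\ref{thm:col} concern exactly the models of \cite{GKK24}. We leave open the classification without lists, and the complexity for colorings when $q-1\le d<q+\lceil\sqrt q\rceil-1$.

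\subsection{Related Work}

\paragraph{Single-Sample Estimation.}
Chatterjee's method has been extended to many soft-constrained models, see for example \cite{DDP19,DDDK21}. Hard constraints are treated in \cite{BR21,GKK24,GGZ,CP25}. To our knowledge, no computational lower bound was known in this setting. Our estimator uses Besag's coding method \cite{Bes74}, which conditions on all variables outside an independent set.

\paragraph{Hardness of Statistical Tasks.}
Recovering the parameters of an MRF from its expected sufficient statistics is NP-hard \cite{BGS14,Mon15}. Those algorithms do not see a sample, and the models used are easy to learn from samples. Closer to our work are the lower bounds for identity testing in \cite{BBCSV20,BCSV21}. We share with them the idea of letting a phase that is easy to sample compete with one that is hard to count. Computational-statistical gaps from worst-case assumptions are known for other problems, including sparse regression \cite{ZWJ14} and PAC learning \cite{BKST25}.

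\paragraph{Constraint Languages.}
Matrices without skew rows characterize tractable exact counting \cite{BG05}, and counting with arbitrary unary weights is classified in \cite{CDG15}. Our classification differs: the hard-core model is hard to count but easy to learn. The dividing line between copying bits and local repair is known in the decision setting through finite duality \cite{LT09,BBDL21}. We prove the version we need directly.

\section{Overview: Competing Phases}

The following lemma identifies the optimal error. Its proof uses standard two-point and Chernoff arguments and is in Appendix~\ref{app}.

\begin{lemma}\label{lem:risk}
Let $\Pr_\beta[\sigma]\propto w(\sigma)e^{\beta T(\sigma)}$ on a finite set, and let $V(\beta)$ be the variance of $T$. Let $\omega$ be the largest length of an interval $J\subseteq[-B,B]$ with $|J|\int_JV\le1$. Then $\opt\ge\omega/4$, and the MLE has error at most $3\omega$.
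\end{lemma}

The obstacle to proving hardness is that a reduction must hand the estimator a sample at a parameter it does not know. At the same time, the instance must be learnable at every parameter. We build an \emph{idle} phase, which is easy to sample and on which the sufficient statistic is constant. Competing phases take over outside a window of parameters of width $O(1/\sqrt n)$. An idle sample therefore determines $\beta$, but only for someone who can locate the window, and the location depends on the weights of phases that the sample does not show.

For Theorem~\ref{thm:col} and the first item of Theorem~\ref{thm:sat}, these weights record which of two formulas is satisfiable. For Theorem~\ref{thm:dich}, they are Ising partition functions. There the estimator only lets us discard one of two incomparable guesses for a pair of partition functions. We turn this into a counting algorithm by self-reduction, in the spirit of the work of Buhrman and Torenvliet on selective sets \cite{BT96}.

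For tame languages, we show that every instance splits into two independent parts. On one the likelihood can be computed exactly, and on the other every variable can be changed by a local modification.

\section{Proof of Theorem~\ref{thm:sat}}

\subsection{Circuit models}

Consider a circuit $\mathcal C$ whose gates compute functions $[q]^2\to[q]$, and which accepts when its output is $1$. Its size is the number of inputs and gates. Each input is either \emph{counted} or \emph{uncounted}. For $\beta\in\mathbb R^q$, let $\Pr_{\mathcal C,\beta}[x]\propto\exp(\sum_{v\text{ counted}}\beta_{x_v})$ over accepted inputs $x$. When $q=2$, we read $1$ as true and identify a scalar $\beta$ with $(\beta,0)$.

\begin{lemma}\label{lem:satcompile}
Let $k\ge3$ and $d>u(k)$. From a circuit $\mathcal C$ of size $S$ with $q=2$, one can efficiently build a formula $\Phi_{n,k,d}$ with $n=\Theta(S)$ and a bijection from accepted inputs to satisfying assignments. The bijection is efficiently computable and maps $\Pr_{\mathcal C,\beta}$ to $\Pr_{\Phi,\beta}$ for all $\beta$.
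\end{lemma}

The proof is a weight-preserving version of the usual reduction, and is given in Appendix~\ref{app}.

\subsection{The idle phase}

For $z\in\mathbb R^q$, write $\osc(z)=\max_cz_c-\min_cz_c$.

\begin{lemma}\label{lem:idle}
Fix $q\ge2$ and $\beta^0,\beta^1\in\mathbb Q^q$. Given CNF formulas $\varphi_0,\varphi_1$ of length at most $\ell$, let $N=\ell^4$. One can efficiently build a circuit $\mathcal C$ of size $\Theta(N)$ and a polynomial-time sampler with the following properties. If $\varphi_i$ is satisfiable, $\varphi_{1-i}$ is not, and $\ell$ is large, then
\begin{itemize}
\item[(a)] the sampler's output is within total variation distance $e^{-\sqrt N/2}$ of $\Pr_{\mathcal C,\beta^i}$;
\item[(b)] some estimator has $\E[\osc(\hat\beta-\beta)]=O(1/\sqrt N)$, uniformly for $\beta$ in any fixed bounded set.
\end{itemize}
\end{lemma}

\begin{proof}
The circuit has four groups of inputs and checks the following conditions.
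\begin{itemize}
\item An uncounted \emph{control} encodes, in a unique way, either the word \emph{idle} or a tuple $(j,a,b,z)$. Here $j\in\{0,1\}$, the values $a,b\in[q]$ are distinct, and $z$ satisfies $\varphi_j$.
\item There are $N$ counted \emph{probes}. They all equal $q$ if the control is idle, and are unconstrained otherwise.
\item For each ordered pair $a\ne b$ there are $2N$ counted inputs. They all equal $b$ if the control has the form $(\cdot,a,b,\cdot)$, and they all equal $a$ otherwise.
\item There are $O(N)$ uncounted inputs, of which the first $r$ lie in $\{1,2\}$ and the rest equal $1$. Here $r=r_\ast$ for the idle control and $r=r_{jab}$ for the control $(j,a,b,z)$.
\end{itemize}
The weight of the control $(j,a,b,z)$, divided by that of the idle control, is
\[
2^{r_{jab}-r_\ast}e^{Ng_{ab}(\beta)},\qquad g_{ab}(\beta)=\ln\sum_ce^{\beta_c-\beta_q}+2(\beta_b-\beta_a).
\]
Choose the nonnegative integers $r_\ast,r_{jab}=O(N)$ so that, at $\beta=\beta^j$, the logarithm of this ratio lies in $[-\sqrt N-1,-\sqrt N]$.

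The sampler outputs a uniformly random idle input. For every $\beta$, this is the distribution of the model conditioned on being idle. All other controls have $j=i$, so at $\beta^i$ they have total probability at most $q^22^\ell e^{-\sqrt N}$. This proves (a).

For (b), let $t=\osc(\beta-\beta^i)$, and let $a\ne b$ be coordinates where $\beta-\beta^i$ is smallest and largest. Moving from $\beta^i$ to $\beta$ lowers the first term of $g_{ab}$ by at most $t$ and raises the second by $2t$. Since $\varphi_i$ is satisfiable, $\Pr_{\mathcal C,\beta}[\text{idle}]\le e^{\sqrt N+1-Nt}$. On an idle sample the estimator outputs $\beta^i$, which contributes at most $t\min\{1,e^{\sqrt N+1-Nt}\}=O(1/\sqrt N)$ to the error.

On any other sample the probes are i.i.d., with probabilities proportional to $e^{\beta_c}$. These are at least a known constant $p>0$. The estimator raises each empirical frequency to at least $p$ and outputs the logarithms, with expected error $O(1/\sqrt N)$.
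\end{proof}

\begin{lemma}[{\cite{ESY84}}]\label{lem:select}
Suppose a randomized polynomial-time algorithm, given two CNF formulas of which exactly one is satisfiable, identifies it with probability at least $2/3$. Then $\NP=\RP$.
\end{lemma}

\begin{proof}
Amplify the success probability. Given $\varphi$, fix its variables one at a time, letting the algorithm choose between the two restrictions. If both are satisfiable, either choice is safe. So a satisfiable $\varphi$ yields a satisfying assignment with high probability, and this can be checked.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:sat}, first item]
Apply Lemma~\ref{lem:idle} with $q=2$, $\beta^0=-B$ and $\beta^1=B$, followed by Lemma~\ref{lem:satcompile}. If exactly one $\varphi_i$ is satisfiable, the resulting formula has $\opt\le C/\sqrt n$. An estimator with error at most $(1-\eps)B$ has $\E\hat\beta\ge\eps B$ at $\beta=B$, and $\E\hat\beta\le-\eps B$ at $\beta=-B$. Replacing its polynomially many samples at $\beta^i$ by outputs of the sampler changes $\E\hat\beta$ by $o(1)$. The sign of the average of repeated runs therefore reveals $i$, and Lemma~\ref{lem:select} applies.
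\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sat}, second item]
We hide a Gaussian location model in a table of formulas. Let $A$ be a large integer depending on $B,\eps$, and let $K$ be a large fixed power of $\ell$. For integers $s\in[AK,2AK)$ and $w\in[4A^2K^2,5A^2K^2)$, put
\[
r_j=w-(j-s)^2\ \ge0,\qquad 0\le j\le3AK.
\]
A \emph{table} contains two formulas $\varphi_{j,p,0},\varphi_{j,p,1}$ of length at most $\ell$ for each row $j$ and each of the $O(\log K)$ binary positions $p$. It is \emph{valid} if $\varphi_{j,p,b}$ is uniquely satisfiable when $b$ is digit $p$ of $r_j$, and unsatisfiable otherwise.

From a table we build a circuit. Its uncounted inputs are a row $j$, a number $r$ in binary, assignments $z_p$ (padded with zeros), and $5A^2K^2$ further bits. It has $3AK^2$ counted bits. It accepts if
\begin{itemize}
\item each $z_p$ satisfies $\varphi_{j,p,b}$, where $b$ is digit $p$ of $r$;
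\item exactly the first $jK$ counted bits are true; and
\item the further bits after the first $r$ are false.
\end{itemize}
The circuit has size $\Theta(K^2)$, and we convert it to a formula by Lemma~\ref{lem:satcompile}. For a valid table,
\begin{equation}\label{eq:gauss}
\Pr_\beta[j]\ \propto\ 2^{r_j}e^{\beta Kj}\ \propto\ 2^{-(j-s-\beta K/\ln4)^2}.
\end{equation}
So the estimator $(j-s)\ln4/K$ has error $O(1/K)=O(1/\sqrt n)$, and the formula lies in our class.

Suppose that an efficient estimator has average error at most $(1-\eps)B/2$ on the class. Let $\mathcal Y$ and $\mathcal N$ be any distributions on uniquely satisfiable and on unsatisfiable formulas of length at most $\ell$. Draw $\beta,s,w$ uniformly and independently, draw $j$ from \eqref{eq:gauss}, and fill a valid table with independent draws from $\mathcal Y$ and $\mathcal N$. Form the sample from $j$, $r_j$, the satisfying assignments in row $j$, and random bits. The estimator's expected error is at most $(1-\eps)B/2$.

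Now change the experiment by drawing all formulas outside row $j$ from $\mathcal N$. The estimator's input becomes a randomized function of $(j,r_j)=(s+\xi,w-\xi^2)$, where $\xi=j-s$. By \eqref{eq:gauss}, up to $o(1)$ in total variation, $(\beta,\xi)$ is independent of $(s,w)$ and $|\xi|\le(B+1)K$. Such a shift barely changes the uniform distribution of $(s,w)$. Hence $(\beta,j,r_j)$ is within total variation distance $O((B+1)/A)+o(1)$ of $(\beta,s,w)$. An output independent of $\beta$ has expected error at least $B/2$. So for large $A$ the expected error is now at least $(1-\eps/2)B/2$.

Pass between the two experiments one table entry at a time. Some step raises the expected error by $1/\mathrm{poly}(\ell)$. The formula changed in this step lies outside row $j$, so its satisfying assignment is never used. Fix all other randomness and round $\beta$. We obtain a polynomial-size circuit $D$, with values in $[0,2B]$, such that $\E_{\mathcal N}D-\E_{\mathcal Y}D\ge1/\mathrm{poly}(\ell)$.

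This holds for all $\mathcal Y,\mathcal N$, with the same polynomials. By the minimax theorem, there is a distribution on such circuits with $\E D(\psi)-\E D(\varphi)\ge1/\mathrm{poly}(\ell)$ for every unsatisfiable $\psi$ and every uniquely satisfiable $\varphi$. By Hoeffding's inequality and a union bound, some average of polynomially many of these circuits separates the two kinds of formulas by a threshold. The Valiant--Vazirani theorem \cite{VV86} then gives $\NP\subseteq\Ppoly$.
\end{proof}

\section{Proof of Theorem~\ref{thm:col}}

A graph can simulate a circuit only up to a permutation of the colors. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:colcompile}
Let $q\ge3$ and $d\ge q+\lceil\sqrt q\rceil-1$. There is an integer $\alpha=\alpha(q,d)\ge1$ for which the following holds. From a circuit of size $S$ over $[q]$, one can efficiently build a graph with $\Theta(S)$ vertices and maximum degree at most $d$. Its proper colorings fall into classes of equal size, indexed by the pairs $(\pi,x)$ of a permutation of $[q]$ and an accepted input. Each class can be sampled uniformly in polynomial time, and each coloring in it has probability proportional to $\exp(\alpha\sum_{v\text{ counted}}\beta_{\pi(x_v)})$.
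\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:col}]
Fix distinct rational parameters $\beta^0,\beta^1$, each with strictly increasing coordinates, and let $c=\|\beta^0-\beta^1\|_2/10$. Take the circuit $\mathcal C$ of Lemma~\ref{lem:idle} for $\alpha\beta^0,\alpha\beta^1$, and let $W(\cdot)$ be its partition function. For each $a\in[q]$, add $aAN$ counted inputs that must equal $a$, where $A$ is a large constant. Then apply Lemma~\ref{lem:colcompile}.

Suppose that exactly one $\varphi_i$ is satisfiable. Conditioned on $\pi$, the original inputs have distribution $\Pr_{\mathcal C,\alpha\beta\circ\pi}$. The coloring reveals $\pi$, and $\beta_q=0$, so Lemma~\ref{lem:idle}(b) gives $\opt=O(1/\sqrt n)$. Moreover,
\[
\Pr_\beta[\pi]\ \propto\ W(\alpha\beta\circ\pi)\exp\Big(\alpha AN\sum_aa\,\beta_{\pi(a)}\Big).
\]
At $\beta=\beta^i$, the first factor varies with $\pi$ by $e^{O(N)}$, independently of $A$. By the rearrangement inequality, the identity uniquely maximizes the sum. So for large $A$, $\pi$ is the identity with probability $1-e^{-\Omega(N)}$.

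By Lemma~\ref{lem:idle}(a), we can therefore sample at $\beta^i$, up to $o(1)$ in total variation, without knowing $i$. By Markov's inequality, an estimator with error $c$ lands closer to $\beta^i$ than to $\beta^{1-i}$ with probability at least $4/5-o(1)$. Lemma~\ref{lem:select} finishes the proof.
\end{proof}

\section{Parameter Estimation for Tame Languages}

In this section $\Gamma$ is tame. We use two elementary facts. First, a nonnegative matrix without skew rows is, apart from zero rows and columns, block diagonal with positive rank-one blocks. The number of blocks equals the rank and depends only on the support. Second, skewness and non-proportionality of rows survive small perturbations of the fields.

\subsection{Splitting the instance}

Call a set $L\subseteq[q]$ \emph{rigid} if it has a partition into two nonempty parts such that every pair across the parts is a wire.

\begin{lemma}\label{lem:rigid}
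Let $L$ be the set of nonzero rows of a gadget matrix $M$.
\begin{itemize}
\item[(a)] If $L$ is rigid, then $M$ has no skew rows.
\item[(b)] If two rows in $L$ are orthogonal, then $L$ is rigid.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By (T1), skew rows $a,a'$ would lie in the same part, and a row $b$ in the other part would be skew to neither. If $b$ were proportional to one of them, it would be skew to the other. So $b$ is orthogonal to both, contradicting (T2).

(b) Let rows $a,b$ be orthogonal, and take any $c,e$ with $M(a,c)>0$ and $M(b,e)>0$. Restricting the first terminal to $\{a,b\}$ and swapping the terminals shows that $\{c,e\}$ is a wire. Columns $c,e$ of $M$ are not proportional, so by (T1) they are orthogonal. Thus any row that is not orthogonal to $a$ is orthogonal to $b$. Join two rows of $L$ when they are not orthogonal. By induction, the whole component of $a$ is orthogonal to $b$, and so omits $b$. This component and its complement form the required partition.
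\end{proof}

\begin{lemma}\label{lem:factor}
Partition the variables of an instance into $X$ and $Y$. Suppose that for all $x\in X$ and $y\in Y$, the matrix with terminals $x,y$ has rank one for all fields with the given supports. Then the weight of $\sigma$ is a function of $\sigma_X$ times a function of $\sigma_Y$.
\end{lemma}

\begin{proof}
Multiply each $h_v(a)$ by $e^{\theta_{v,a}}$, and let $Z(\theta)$ be the partition function. The derivative $\partial^2\ln Z/\partial\theta_{x,a}\partial\theta_{y,b}$ is the covariance of the events $\sigma_x=a$ and $\sigma_y=b$, so it vanishes everywhere. The moment generating function $Z(\theta)/Z(0)$ therefore factorizes, and $\sigma_X,\sigma_Y$ are independent.
\end{proof}

Given $I$, we first enforce \emph{arc consistency}. Start with the lists $L_v=\{a:h_v(a)>0\}$. Repeatedly delete $a$ from $L_v$ if some constraint on $v$ has no positive tuple within the lists that gives $v$ the value $a$. No solution is lost. Call $v$ \emph{rigid} if its final list $L_v$ is rigid, and \emph{flexible} otherwise. The set of wires depends only on $\Gamma$ and is built into the algorithm.

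View one constraint, with positive fields on the lists, as a gadget with a rigid terminal $x$ and a flexible terminal $y$. Its nonzero rows are $L_x$ and its nonzero columns are $L_y$. By Lemma~\ref{lem:rigid}, it has no skew rows and no two orthogonal nonzero columns, so it has rank one. By Lemma~\ref{lem:factor}, every constraint splits into a rigid factor and a flexible factor. Hence \emph{the rigid and flexible variables are independent for every $\beta$}.

\subsection{Counting on the rigid part}

\begin{lemma}\label{lem:count}
With the flexible variables pinned as in a given solution, the partition function can be computed in polynomial time as a polynomial in $e^\beta$.
\end{lemma}

\begin{proof}
Consider a sequence of variables $y_0,\dots,y_t$, and for each $j$ a constraint containing $y_{j-1}$ and $y_j$. The \emph{path gadget} chains copies of these constraints, with fresh copies of all their other variables, and has terminals $y_0,y_t$. We claim:
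\begin{equation}\label{eq:path}
\text{if $y_0$ is rigid and the fields are supported in the lists $L_v$, its matrix has no skew rows.}
\end{equation}
For fields that are positive on the lists, arc consistency shows that the nonzero rows are $L_{y_0}$, so Lemma~\ref{lem:rigid}(a) applies. The general case follows by perturbation.

The algorithm is recursive. It keeps lists $L'_v\subseteq L_v$, which are singletons for flexible $v$. It enforces arc consistency, and returns $0$ if a list becomes empty. It joins two variables if they share a constraint whose matrix, on the lists $L'$, has at least two blocks. By \eqref{eq:path} and Lemma~\ref{lem:factor}, each constraint factorizes over the resulting components, so these can be counted separately. Up to a computable constant, each factor is the constraint with its other variables pinned, so \eqref{eq:path} continues to apply. In each component, the algorithm picks a variable $x$ and recurses on each of its values.

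We show that pinning $x$ and enforcing arc consistency shrinks the list of every other $y$ in the component. Take a path $x=y_0,\dots,y_t=y$ of joined variables, with matrices $M_1,\dots,M_t$. Suppose inductively that the matrix $P$ of the first $j$ steps has at least two blocks. Then $P$ and $M_{j+1}$ each partition $L'_{y_j}$ into at least two parts. Some pair $c,e$ is separated by both partitions, because a complete graph is not the union of two disconnected spanning subgraphs. If the field of $y_j$ is supported on $\{c,e\}$, the matrix of the first $j+1$ steps has rank two. It thus has rank at least two for nearby positive fields, and by \eqref{eq:path} it has at least two blocks.

Consequently, no row of the matrix of the whole path is positive on all of $L'_y$. Every value of $y$ that survives arc consistency extends along the path to the pinned value of $x$. So some value of $y$ is deleted. The recursion therefore has depth at most $q$, and each variable takes part in $O(q^q)$ subproblems.
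\end{proof}

\subsection{Local changes on the flexible part}

Two variables are neighbors if they share a constraint.

\begin{lemma}\label{lem:local}
Let $\sigma,\tau$ be solutions, and let $v$ be flexible with $\sigma_v\ne\tau_v$. There is a solution that agrees with $\sigma$ at $v$ and outside the ball of radius $q^2$ around $v$, and that remains a solution when $v$ is changed to $\tau_v$.
\end{lemma}

\begin{proof}
On ordered pairs of distinct values, draw an arc $(a,b)\to(c,e)$ if some gadget matrix has $M(a,c)>0$, $M(b,e)>0$ and $M(b,c)=0$. Arcs are transitive, as one sees by joining two gadgets at a variable with list $\{c,e\}$. If $(a,b)\to(a,b)$, then $\{a,b\}$ is a wire: place two copies of the gadget in opposite directions between terminals with list $\{a,b\}$. So every pair on a directed cycle is a wire.

By independence, we may assume that $\sigma$ and $\tau$ agree on the rigid variables. Let $D$ be the set where they differ. The \emph{height} of $u\in D$ is the number of pairs reachable from $(\sigma_u,\tau_u)$, including itself. For $S\subseteq D$, let $\sigma^S$ equal $\tau$ on $S$ and $\sigma$ elsewhere. Call $S$ \emph{closed} if, with each $u$, it contains all neighbors of $u$ in $D$ of smaller height. We claim that $\sigma^S$ is a solution when $S$ is closed.

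Suppose instead that $\sigma^S$ violates a constraint $f$. Let $D_f$ be the part of $D$ in its scope, and call $Y\subseteq D_f$ \emph{good} if $\sigma^Y$ satisfies $f$. Then $\emptyset$ and $D_f$ are good, while $X=S\cap D_f$ is not. Let $Y$ be a maximal good subset of $X$. Let $Z$ be minimal among the good supersets of $Y$ that meet $X\setminus Y$. By maximality of $Y$ we have $Z\not\subseteq X$. Pick $u\in Z\cap(X\setminus Y)$ and $w\in Z\setminus X$.

View $f$ as a gadget with terminals $u,w$, with lists allowing exactly the assignments $\sigma^W$ for $Y\subseteq W\subseteq Z$. The only good such $W$ containing $u$ is $Z$. This gives an arc $(\sigma_u,\tau_u)\to(\sigma_w,\tau_w)$. Since $S$ is closed, the height of $w$ is at least that of $u$. The two pairs therefore have the same reachable set, so they lie on a cycle and $\{\sigma_u,\tau_u\}$ is a wire.

Rows $\sigma_u,\tau_u$ of this gadget are not proportional. They stay so when we perturb the fields to be positive on the lists $L$, and by (T1) they are then orthogonal. By Lemma~\ref{lem:rigid}(b), $L_u$ is rigid. This contradicts $u\in D$ and proves the claim.

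Let $S$ consist of the variables reachable from $v$ by paths in $D$ of strictly decreasing height. It lies within distance $q^2$ of $v$, and both $S$ and $S\setminus\{v\}$ are closed. So $\sigma^{S\setminus\{v\}}$ is the required solution.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:dich}, first item]
Call a flexible variable \emph{informative} if it takes a marked value in some solution and an unmarked value in another. Let $m$ be their number. By Lemma~\ref{lem:local}, they can be found from the sample by searching balls of constant size, and the outcome does not depend on the sample. Greedily choose a set $U$ of $\Omega(m)$ informative variables at pairwise distance more than $2q^2+1$.

The estimator is the MLE conditioned on the flexible variables outside $U$. Under this conditioning, the rigid part and the individual variables of $U$ are independent. By Lemma~\ref{lem:count}, the concave conditional log-likelihood is computable, and its maximizer can be found to within $1/n$ in polynomial time.

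Call $v\in U$ \emph{active} if, given its neighbors, it can take both a marked and an unmarked value. Let $X$ be the number of active variables. Given the sample outside the balls of radius $q^2$ around $U$, these balls are independent. By Lemma~\ref{lem:local}, each has a configuration that makes its center active. This configuration has probability at least some $p=p(\Gamma,d,B)>0$, since all nonzero weights are bounded above and below. So $X$ dominates a binomial variable $\mathrm{Bin}(|U|,p)$, and $\E[1/(1+X)]=O(1/(1+m))$.

Let $V_R$ and $\omega_R$ be the quantities of Lemma~\ref{lem:risk} for the rigid part. The conditional family has variance at least $V_R+\Omega(X)$ throughout $[-B,B]$. By Lemma~\ref{lem:risk} and Jensen's inequality, our error is $O(\theta)$, where
\[
\theta=\min\{\omega_R,(1+m)^{-1/2}\}.
\]

It remains to bound $\opt(I)$ from below. The variance of $T$ is $V_R+V_F$, where $V_F$ is the derivative of the expected number of marked flexible variables. Hence $\int V_F\le m$. Split an interval attaining $\omega_R$ into $j=\lceil\sqrt{1+\omega_Rm}\,\rceil$ equal parts. One part $J$ has $|J|\int_J(V_R+V_F)\le(1+\omega_Rm)/j^2\le1$. Since $\omega_R\ge\theta$ and $m\le\theta^{-2}$, Lemma~\ref{lem:risk} gives
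\[
\opt(I)\ \ge\ \frac{\omega_R}{8\sqrt{1+\omega_Rm}}\ =\ \Omega(\theta^{3/2}).
\]
Splitting $[-B,B]$ in the same way gives $\opt(I)=\Omega(1/\sqrt n)$, which absorbs the numerical error.

If there are no wires, there are no rigid variables. Then $\omega_R=2B$, and the displayed bound is $\Omega(\theta)$. If no gadget matrix has skew rows, then \eqref{eq:path} holds for all variables. The algorithm of Lemma~\ref{lem:count} then computes the full likelihood, and we use the MLE.
\end{proof}

\section{Hardness for Languages That Are Not Tame}

\subsection{Switches}

Suppose that a gadget matrix $M$ violates (T1) or (T2). Name its skew rows $0,1$, and in the second case name the row orthogonal to both $\ast$. By a perturbation that preserves supports, we may take all fields to be rational. Gluing two copies at their second terminals gives the matrix $Q=MM^\top$. For $a,b\in\{0,1\}$,
\[
Q(a,b)=Q(0,0)\Big(\frac{Q(0,1)}{Q(0,0)}\Big)^{a+b}\rho^{ab},\qquad\rho=\frac{Q(0,0)Q(1,1)}{Q(0,1)^2},
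\]
and $\rho>1$ by the Cauchy--Schwarz inequality. So, up to fields, $Q$ is the interaction $\rho^{ab}$.

By \cite[Theorem 2 and the discussion after it]{CGG16}, there are $\Delta$ and a rational $\lambda>0$ for which it is \#BIS-hard to approximate $\sum_{x\in\{0,1\}^V}\prod_v\lambda^{x_v}\prod_{uv\in E}\rho^{-x_ux_v}$ on bipartite graphs of maximum degree $\Delta$. Flipping the spins on one side turns this, up to a known factor, into the partition function
\[
Z(F)=\sum_{x\in\{0,1\}^V}\prod_v\lambda_v^{x_v}\prod_{uv\in E}\rho^{x_ux_v}
\]
of a \emph{ferromagnet} $F$. Pinning a vertex $v$ gives $Z(F)=Z(F_0)+\lambda_vZ(F_1)$ for two ferromagnets with one vertex fewer. Under any sequence of pinnings, the $\lambda_v$ stay in a fixed finite set. Hence $0\le\ln Z(F)\le C_0\ell$ when $F$ has at most $\ell$ vertices, for a constant $C_0$.

\begin{lemma}\label{lem:switch}
There is $d=d(\Gamma)$ for which the following holds. Given a ferromagnet $F$ with $n'$ vertices and integers $m\ge2$, $t$ and $z$, one can build a $d$-bounded instance, in time polynomial in its size, with $O((n'+m)\log(n'+m)+|t|+|z|)$ variables. Each solution is either \emph{on} or \emph{off}, and for $|\beta|\le B$:
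\begin{itemize}
\item[(a)] $\ln(\Pr[\mathrm{on}]/\Pr[\mathrm{off}])=\ln Z(F)+m\ln(1+e^\beta)+t\beta-z\ln2+O(1)$;
\item[(b)] conditioned on being on, $m$ designated variables are i.i.d.\ Bernoulli$(e^\beta/(1+e^\beta))$;
\item[(c)] conditioned on being off, the model can be sampled efficiently within total variation distance $O(1/m)$, without knowing $\beta$.
\end{itemize}
\end{lemma}

\begin{proof}
Add to $F$ a set of $m$ isolated vertices with $\lambda_v=1$ and $A_v=\{1\}$. These are the designated variables.

Suppose that (T2) fails, so $Q(0,\ast)=Q(1,\ast)=0<Q(\ast,\ast)$. Create a path of variables with list $\{0,\ast\}$, joined by copies of $Q$. They are all $0$ (on) or all $\ast$ (off). Give each vertex of $F$ the list $\{0,1,\ast\}$. Place $Q$ on each edge of $F$, and between each vertex of $F$ and its own variable of the path. When on, the vertices of $F$ range over $\{0,1\}$. When off, they all equal $\ast$. Adjusting the fields at the ends of each copy of $Q$ makes the relative weights those of $F$ when on, and $1$ when off.

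Suppose instead that (T1) fails. Let $M'$ show that $\{0,1\}$ is a wire. On $\{0,1\}$, the matrix $M'M'^\top$ is equality up to fields. So a path of copies acts as one Boolean variable, along which any number of edges and field factors can be spread. Represent each vertex of $F$ in this way, keeping its mark on one copy. Add one more path $y$, with $y=1$ meaning on. Join $y$ to each vertex $v$ by $b$ parallel edges, and multiply $\lambda_v$ by $\rho^{-b}$. This contributes the factor $\rho^{-bx_v(1-y)}$. When on, we get $F$. When off, all $x_v$ are $0$ with probability at least $1-1/m$, for a suitable $b=O(\log(n'+m))$.

In both cases, mark $|t|$ variables of the on/off path, at the on value if $t>0$ and at the off value if $t<0$. Spread a factor $2^{-z}$ for the on value over $|z|$ of its variables. Nothing else is marked. All fields come from a finite set depending on $\Gamma$, so after rescaling the instance is $d$-bounded. This gives (a) and (b). For (c), set the terminals to their off values and sample the constant-size, unmarked gadget interiors independently.
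\end{proof}

\subsection{Comparing two guesses}

Assume that an estimator as in the second item of Theorem~\ref{thm:dich} exists. For large $\ell$, set $\delta=1/(7\ell)$, $m=\ell^c$ and $\eta=\delta/m$, where $c=c(\eps)$ is a large integer. Points $x,y\in[0,C_0\ell]^2$ \emph{cross} if, possibly after exchanging them, $x_0>y_0+\delta$ and $y_1>x_1+\delta$.

\begin{lemma}\label{lem:compare}
There is a randomized polynomial-time test that takes ferromagnets $F_0,F_1$ with at most $\ell$ vertices and crossing points $x,y$, and discards one of the points. With probability at least $1-2^{-\ell}$, it does not discard a point within $L_\infty$ distance $\eta$ of $(\ln Z(F_0),\ln Z(F_1))$.
\end{lemma}

\begin{proof}
Let $g_0(\beta)=\ln(1+e^\beta)-2\beta$ and $g_1(\beta)=\ln(1+e^\beta)+\beta$, so that $g_0'\le-1$ and $g_1'\ge1$. Let $a_i$ be the integer nearest to $m(g_i(-B)-g_i(B))/(x_i-y_i)$. Since the points cross, $0\le a_i=O(m/\delta)$. We can then choose integers $z_i$, of size $O(m\ell^2)$, so that both
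\[
a_ix_i+mg_i(B)-z_i\ln2\quad\text{and}\quad a_iy_i+mg_i(-B)-z_i\ln2
\]
equal $-\sqrt m+O(\ell)$. Let $I$ be the disjoint union of two instances from Lemma~\ref{lem:switch}. Instance $i$ uses $a_i$ disjoint copies of $F_i$ and $z=z_i$, with $t=-2m$ for $i=0$ and $t=m$ for $i=1$. Then $n=O(m\ell^2\log m)$.

Suppose that $x$ is within $\eta$ of the true point. Since $a_i\eta=O(1)$, the log-odds that instance $i$ is on are
\[
-\sqrt m+O(\ell)+m\big(g_i(\beta)-g_i(B)\big).
\]
So both are off with probability $1-o(1)$ at $\beta=B$, and with probability at most $e^{2\sqrt m-m|\beta-B|}$ in general. Consider the estimator that outputs $B$ when both are off, and otherwise uses the designated variables of an instance that is on. As in Lemma~\ref{lem:idle}, its error is $O(1/\sqrt m)\le n^{-1/2+\eps}$. Thus $I$ is in the class. The same holds with $-B$ in place of $B$ if $y$ is within $\eta$ of the true point.

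Run the efficient estimator on samples from Lemma~\ref{lem:switch}(c). Its mean is at least $\eps B-o(1)$ in the first case, and at most $-\eps B+o(1)$ in the second. Average $O(\ell)$ runs. Discard $y$ if the average is positive, and $x$ otherwise.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:dich}, second item]
We give a recursive procedure. It takes a ferromagnet $F$ with $j\le\ell$ vertices and numbers $s,t$ with $t-s>6\delta j$. Writing $f=\ln Z(F)$, it returns a true statement, either ``$f>s$'' or ``$f<t$''. For $j=0$ this is immediate, as $f=0$.

For $j\ge1$, pin a vertex $v$ and let $f_i=\ln Z(F_i)$. Then $f=\Lambda(f_0,f_1)$, where $\Lambda(z)=\ln(e^{z_0}+\lambda_ve^{z_1})$. The function $\Lambda$ is monotone and satisfies $\Lambda(z+r\mathbf 1)=\Lambda(z)+r$. Apply Lemma~\ref{lem:compare} to every crossing pair in the grid of spacing $\eta$ on $[0,C_0\ell]^2$, and let $S$ be the set of points never discarded. There are polynomially many tests in total, so we may assume that none fails. Then $S$ contains a grid point $z^*$ within $\eta$ of $(f_0,f_1)$. No two points of $S$ cross, so
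\begin{equation}\label{eq:chain}
x\le y+\delta\mathbf 1\quad\text{or}\quad y\le x+\delta\mathbf 1\qquad\text{for all }x,y\in S.
\end{equation}

Let $X=\{z\in S:\Lambda(z)\le s+\delta\}$ and $Y=\{z\in S:\Lambda(z)\ge t-\delta\}$. If $f\le s$ then $z^*\in X$, and if $f\ge t$ then $z^*\in Y$. So we can answer at once if $X$ or $Y$ is empty.

Otherwise, let $u$ be the coordinatewise maximum of $X$ and $w$ the coordinatewise minimum of $Y$. Each is determined by two points, so \eqref{eq:chain} gives $\Lambda(u)\le s+2\delta$ and $\Lambda(w)\ge t-2\delta$. Hence $w_i-u_i\ge t-s-4\delta$ for some $i$. Recurse on $F_i$ with the thresholds $u_i+\delta$ and $w_i-\delta$, which differ by more than $6\delta(j-1)$. If we learn that $f_i>u_i+\delta$, then $z^*\notin X$ and we return ``$f>s$''. If we learn that $f_i<w_i-\delta$, then $z^*\notin Y$ and we return ``$f<t$''.

There is one recursive call per level, so the running time is polynomial. As $6\delta\ell=6/7$, we may use the thresholds $s,s+1$, with room to spare for numerical errors. Do so for $s=-1,0,1,\dots$ until the answer is ``$f<s+1$''. The previous answer was ``$f>s-1$'', so $|f-s|<1$. Applying this to $\lceil1/\gamma\rceil$ disjoint copies of $F$ approximates $Z(F)$ within a factor $e^\gamma$. This gives an FPRAS for \#BIS.
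\end{proof}

\appendix
\section{Remaining proofs}\label{app}

\subsection{The optimal error}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
The quantity $|J|\int_JV$ is the sum of the two KL divergences between the distributions at the endpoints of $J$. For an interval attaining $\omega$, Pinsker's inequality therefore bounds their total variation distance by $1/2$. The expected errors of any estimator at the two endpoints then sum to at least $\omega/2$.

The upper bound is trivial if $\omega=2B$. Otherwise, every interval $J\subseteq[-B,B]$ of length $\omega$ has $\int_JV\ge1/\omega$. Let $\beta'=\beta+j\omega\le B$ for an integer $j\ge1$. If the MLE is at least $\beta'$, then $T\ge\E_{\beta'}T$. By the Chernoff bound, this has probability at most
\[
\exp\Big(-\int_\beta^{\beta'}(u-\beta)V(u)\,du\Big)\le e^{-j(j-1)/2}.
\]
The lower tail is symmetric, so the error is at most $\omega(2+2\sum_{j\ge2}e^{-j(j-1)/2})\le3\omega$.
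\end{proof}

\subsection{From circuits to formulas and graphs}

\begin{proof}[Proof of Lemma~\ref{lem:satcompile}]
Introduce a variable for each input and gate. Express the gates and acceptance by clauses of size at most $3$. Replace a variable with $t$ occurrences by $t+1$ copies of itself and $t+1$ copies of its negation. Add one more positive copy if it is a counted input. Tie the copies together by a cycle of implications, and use a different positive copy for each occurrence. Every variable now lies in at most $3\le d$ clauses. The number of true variables is a constant plus the number of true counted inputs.

Fix a uniquely satisfiable formula of width $k$ and degree $u(k)$. Pad each short clause to width $k$ with false literals, each taken from a fresh copy of this formula. The new variables are determined and have degree at most $u(k)+1\le d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:colcompile}]
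We use M\"uller's theorem \cite{Mul79,NZ04}. For $q\ge3$ and any nonempty family of partitions of a finite set $X$ into at most $q$ classes, it gives a graph containing $X$ whose $q$-colorings, viewed as partitions, restrict bijectively to that family. Hence any condition on the colors of $X$ that is invariant under permuting colors, and forces all $q$ colors to appear, can be enforced by a gadget with unique extensions.

Using copy gates, assume that each node of the circuit takes part in at most three gates. Give each node one \emph{value} vertex and $q$ \emph{palette} vertices. Order the nodes arbitrarily. Place a gadget between consecutive nodes to force their palettes to carry the same sequence $\pi(1),\dots,\pi(q)$ of distinct colors. Place a gadget on each gate, and on the output, to force the value vertices, decoded through $\pi^{-1}$, to form an accepting computation. The colorings now correspond bijectively to the pairs $(\pi,x)$.

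Join every vertex, except the value vertices of counted inputs, to its own new copy of $K_{q-1}$. The resulting $K_q$ uses each color once and has $(q-1)!$ extensions. This proves the lemma with $\alpha=1$ and a degree bound that depends only on $q$.

We lower the degree bound by the substitution of \cite{EHK98}. Suppose it is $d'+1$ with $d'\ge d$, and let $\kappa=d'+1-q\ge\sqrt q$. Replace each vertex by a $K_{q-1}$ completely joined to $\kappa+1$ independent \emph{ports}. Distribute the old edges with at most $\kappa$ per port, which is possible because $\kappa(\kappa+1)\ge q+\kappa=d'+1$. All degrees are now at most $d'$. The ports share one color, and the clique has $(q-1)!$ extensions. The replacement uses each color once, and the color of the ports $\kappa$ further times. So this step multiplies $\alpha$ by $\kappa$ and preserves the other properties. A constant number of steps reaches degree $d$.
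\end{proof}

\subsection{Application of Theorem~\ref{thm:dich} to $H$-colorings}

\begin{proof}[Proof of Corollary~\ref{cor:H}]
Suppose the neighborhoods are nested. If rows $a,b$ of a gadget matrix are nonzero and $N(a)\subseteq N(b)$, then the first terminal can always be recolored from $a$ to $b$. The rows are therefore not orthogonal. So there are no wires, and the language is tame.

Suppose any two neighborhoods are equal or disjoint. Call colors with equal neighborhoods twins, and note that neighbors of twins are twins. If the terminals of a gadget are disconnected, its matrix has rank at most one. Otherwise, let rows $a,a'$ be non-orthogonal. Then two solutions agree at the second terminal and take the values $a,a'$ at the first. Following a path between the terminals shows that $a,a'$ are twins, so their rows are proportional. There are no skew rows, and the language is tame.

Conversely, suppose the language is tame and $N(a),N(b)$ are incomparable. Take $c\in N(a)\setminus N(b)$ and $e\in N(b)\setminus N(a)$. A single edge, with list $\{c,e\}$ at its second end, shows that $\{a,b\}$ is a wire. By (T1), rows $a,b$ of the adjacency matrix are orthogonal. By Lemma~\ref{lem:rigid}, this matrix has no skew rows, so any two neighborhoods are equal or disjoint.
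\end{proof}

\end{document}
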